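# Ordered or Arbitrary: A Dichotomy for Mini-Batch Selection in Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many training methods draw a mini-batch, inspect its losses or gradients, and update on part of it. Ordered SGD, which keeps the samples of largest loss, is known to be stochastic gradient descent for a modified objective. We prove a dichotomy for all rules of this kind that are given by a finite program. Either the expected weights are the gradient of a function of the losses, and the rule has an objective, or the rule is universal. In the second case, its expected update on strongly convex quadratic losses in dimension $d$ approximates any damped scalar differential equation of order $d$. For $d\ge3$ its iterates can then fail to converge under standard decreasing step sizes. Selection by gradient norm fails in this way already for linear least squares. As a consequence, ordered SGD is the only deterministic, permutation-symmetric way of keeping $q$ out of $s$ samples that converges to a unique limit on every strongly convex quadratic problem.

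## 1 Introduction

Mini-batch stochastic gradient descent (SGD) gives every sample in a batch the same weight. A large family of methods instead spends the update on the samples that look most useful. They keep those with large loss (Kawaguchi and Lu, 2020), small loss (Shah et al., 2020), or large loss relative to a reference model (Mindermann et al., 2022). Others keep samples whose gradients are representative, diverse or central (Mirzasoleiman et al., 2020; Hong et al., 2024; Blanchard et al., 2017).

Importance sampling corrects its weights so that the update remains unbiased (Katharopoulos and Fleuret, 2018). Selection makes no such correction, so one must ask what it optimizes. Kawaguchi and Lu (2020) answered this for *ordered SGD*, which keeps the $q$ largest losses in a batch of size $s$. Its update is unbiased for an ordered version of the empirical loss, and this objective is convex whenever the losses are.

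Their result suggests that selection in general just replaces one objective by another. We show that this is true for one explicit class of rules. Every rule outside that class can be made to follow almost arbitrary dynamics by the choice of convex data.

Our contributions are the following: i) we give a model of selection rules that may use all losses and gradients in the batch (Section 3); ii) we prove that each rule either has a potential or is universal, and that universal rules can fail to converge (Section 4); iii) we show that selection by gradient norm realizes every continuous vector field, and fails even for least squares (Section 4); and iv) we prove a uniqueness theorem for ordered losses and ordered SGD (Section 5).

## 2 Empirical Risk Minimization

A *dataset* is a list of $n\ge s$ differentiable losses $L_1,\dots,L_n:\mathbb R^d\to\mathbb R$, with repetitions allowed. It is *quadratic* if every $L_i$ is a strongly convex quadratic polynomial. It is a *least-squares dataset* if $L_i(\theta)=\frac12(\langle x_i,\theta\rangle-y_i)^2$. Our constructions need no regularizer, so we omit it.

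Write $L_{(1)}(\theta)\ge\dots\ge L_{(n)}(\theta)$ for the sorted losses. An *ordered loss* is a function $\sum_j\gamma_jL_{(j)}(\theta)$, where $\gamma$ is a nonincreasing probability vector. The average loss and the objective of ordered SGD are both ordered losses.

## 3 Algorithm

At a parameter $\theta$, sample $i$ presents its *jet* $z_i(\theta)=(L_i(\theta),\nabla L_i(\theta))$, a point of $Z=\mathbb R\times\mathbb R^d$. We write a general jet as $z=(\ell,g)$.

Call a map *tame* if it is definable in the real field with exponentiation. This includes every map computed with a bounded number of arithmetic operations, roots, exponentials, logarithms and comparisons.

**Definition 1.** A *selection rule* consists of a random seed $\omega$ with finitely many values, and tame maps $\sigma_\omega$ from $Z^s$ to a finite set of probability vectors in $\mathbb R^s$.

Keeping a subset $Q$ corresponds to the vector $\mathbf 1_Q/|Q|$. No invariance or monotonicity is assumed.

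> **Algorithm 1** (SGD with selection)
>
> **Inputs:** a point $\theta^0$ and step sizes $\eta_t>0$. For $t=0,1,\dots$:
> 1. Draw $i_1,\dots,i_s$ uniformly without replacement, and draw a seed $\omega$.
> 2. Compute $\sigma=\sigma_\omega(z_{i_1}(\theta^t),\dots,z_{i_s}(\theta^t))$.
> 3. Set $\theta^{t+1}=\theta^t-\eta_t\sum_k\sigma_k\nabla L_{i_k}(\theta^t)$.

For $z\in Z^s$, let $w_k(z)$ be the expected weight of the sample with jet $z_k$, over the seed and the order of the batch. The map $w$ is tame, has finite range, and commutes with permutations. The expected update is $-\eta_tV(\theta^t)$, where
$$V(\theta)=\mathbb E\sum_{k=1}^s w_k\big(z_{i_1}(\theta),\dots,z_{i_s}(\theta)\big)\nabla L_{i_k}(\theta).$$

**Definition 2.** A rule is a *potential rule* if there is a Lipschitz function $\Phi:\mathbb R^s\to\mathbb R$ with $w(z)=\nabla\Phi(\ell_1,\dots,\ell_s)$ for almost every $z\in Z^s$.

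A potential rule has the objective
$$L_\Phi(\theta)=\mathbb E\,\Phi\big(L_{i_1}(\theta),\dots,L_{i_s}(\theta)\big).$$
By the chain rule, $V=\nabla L_\Phi$ wherever no batch lies in the exceptional null set.

Any rule that uses only the ranks of the losses is a potential rule. For ordered SGD, $\Phi$ is the mean of the $q$ largest coordinates. In contrast, a rule that uses only gradients is a potential rule only if $w$ is uniform almost everywhere.

Rules that resemble ordered SGD may also have no potential. Consider keeping the samples whose loss exceeds the batch average, with $s=3$ and $\ell_1>\ell_2>\ell_3$. Across the plane $2\ell_2=\ell_1+\ell_3$ the weights jump by $(-\frac12,\frac12,0)$. The gradient of a continuous function can jump only along the normal, which here is $(-1,2,-1)$.

## 4 Optimization Theory

This section addresses three questions: (1) which dynamics a rule without a potential can produce, (2) whether the stochastic iterates inherit them, and (3) what happens for selection by gradient norm. All proofs are in Appendix A.

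For $\beta>0$ and a continuous $F:\mathbb R^{d-1}\to\mathbb R$, consider the damped equation
$$x^{(d)}+\beta x^{(d-1)}=F\big(x,x',\dots,x^{(d-2)}\big).\tag{1}$$
Its vector field on $\mathbb R^d$ is
$$f(\xi)=\big(\xi_2,\dots,\xi_d,\;F(\xi_1,\dots,\xi_{d-1})-\beta\xi_d\big).\tag{2}$$

**Theorem 1.** *Let $d\ge2$, and take any selection rule that is not a potential rule. Let $f$ be any field of the form (2), let $K\subset\mathbb R^d$ be compact, and let $\varepsilon>0$. Then there are an invertible matrix $P$, a constant $c>0$, and arbitrarily large quadratic datasets such that*
$$\|cP^{-1}V(P\xi)+f(\xi)\|\le\varepsilon\quad\text{for almost every }\xi\in K.$$

Thus, after a linear change of coordinates and a change of time unit, the mean dynamics $\dot\theta=-V(\theta)$ approximate (1). For $d=3$, this family already contains chaotic oscillators (Arneodo et al., 1982). The theorem holds however the rule breaks ties, and every individual loss is strongly convex.

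The next result passes from the expected update to the algorithm itself.

**Corollary 1.** *Let $d\ge3$, and take any rule that is not a potential rule. There are arbitrarily large quadratic datasets, each with a nonempty open set $U$, for which the following holds. For every $\alpha>0$ there is $\tau>0$ such that, if $\sum\eta_t=\infty$ and $\sum\eta_t^2\le\tau$, then for almost every $\theta^0\in U$, with probability at least $1-\alpha$, the iterates are bounded, satisfy $\inf_t\|V(\theta^t)\|>0$, and do not converge.*

The gradient norm is the standard score in importance sampling. When it is used for selection, more can be said.

**Theorem 2.** *Let $d\ge2$ and $1\le q<s$. Consider the rule that keeps the $q$ samples of largest gradient norm.*

1. *(Quadratic losses.) For every continuous vector field $f$ on a compact set $K$ and every $\varepsilon>0$, there are $c>0$ and a quadratic dataset with $\|cV+f\|\le\varepsilon$ almost everywhere on $K$.*
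2. *(Least squares.) Theorem 1 and, for $d\ge3$, Corollary 1 hold with least-squares datasets.*

## 5 Uniqueness of Ordered SGD

Call a rule *reliable* on a dataset if there is a point $\theta^*$ such that $\theta^t\to\theta^*$ almost surely, for every $\theta^0$ and all step sizes with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. This definition mentions no objective, and $\theta^*$ may depend on the rule.

**Theorem 3.** *Let $d\ge3$ and $n_0\ge s$.*

1. *Ordered SGD is reliable on every quadratic dataset.*
2. *Suppose that a rule is reliable on every quadratic dataset of size at least $n_0$. Then it is a potential rule. For each $n\ge n_0$, its objective is a maximum of finitely many shifted ordered losses,*
$$L_\Phi(\theta)=\max_k\Big\{\sum_{j=1}^n\gamma^k_jL_{(j)}(\theta)-c_k\Big\},$$
*where $\gamma^k$ and $c_k$ depend only on the rule and on $n$.*
3. *Suppose also that $n_0=s$, and that for almost every batch the rule keeps a set of exactly $q$ samples that depends on neither the seed nor the order of the batch. Then the rule agrees with ordered SGD on almost every batch.*

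Part 3 uses a dataset with $n=s$. For large datasets alone, the conclusion is the one in part 2.

## 6 Related work and extension

**Objectives of biased sampling.** The closest result is Theorem 1 of Kawaguchi and Lu (2020), which computes $L_\Phi$ for ordered SGD. Equivalent objectives are also known for uncertainty sampling (Mussmann and Liang, 2018) and prioritized replay (Fujimoto et al., 2020). These works treat particular sampling schemes. The rule of Mindermann et al. (2022) is ordered SGD applied after subtracting a fixed reference loss from each sample.

**Guarantees and failures of selection.** Recent analyses of gradient-based selection bound the gain in one step (Fan et al., 2026), or treat the selection error as a perturbation of the batch gradient (GhostMatch, 2026). Shah et al. (2020) observed that small-loss selection makes convex problems nonconvex. Karimireddy et al. (2021) showed that median-like aggregators can miss the minimizer of the average loss. Song et al. (2021) showed that clipped gradients need not form a gradient field. We know of no earlier universality or uniqueness theorem for selection rules.

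**Ideas from other fields.** Theorem 2(1) is analogous to the Sonnenschein–Mantel–Debreu theorem on aggregate demand (Debreu, 1974) and to universality of learning in games (Andrade et al., 2021). The relation between finite choice rules and convex potentials is familiar in mechanism design (Rochet, 1987; Saks and Yu, 2005). The last step in the proof of Theorem 1 uses the classical controller form of a single-input linear system. Fiedler and Poláčik (1990) similarly used a rank-one term to create complicated dynamics in an otherwise gradient-like equation.

**Scope.** Our datasets are worst-case constructions. The dynamics may occupy a small region and the drift is small compared with the gradient noise, so we make no claim about typical data or test error. Rules with memory, and rules whose expected weights take a continuum of values, fall outside Definition 1. Their classification remains open.

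## 7 Conclusion

A selection rule either differentiates a function of the losses or can reproduce arbitrary damped scalar dynamics on strongly convex data. Requiring convergence to a unique point forces the objective to be built from ordered losses. Among deterministic symmetric rules that keep $q$ samples, it leaves only ordered SGD.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

We first build a background of samples whose expected update vanishes. We then add rare samples, called probes, on a decision boundary of the rule. Each probe acts as a threshold unit. If the rule has no potential, the input direction of this unit can be varied while its output direction stays fixed. One such output direction is enough to produce (1).

**Decision boundaries.** The real exponential field is o-minimal (Wilkie, 1996). We use two consequences (van den Dries, 1998, Chapters 3, 4 and 7). Every finite tame partition of $\mathbb R^N$ can be refined into finitely many tame connected $C^1$ submanifolds, called cells. Every nonempty tame set $C$ satisfies $\dim(\overline C\setminus C)<\dim C$.

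Let $E$ be a tame vector-valued map on $\mathbb R^N$ with finite range. A point is *regular* if $E$ is constant near it. It is a *wall point* if, near it, $E$ takes constant values $E^\pm$ on $\{\pm\psi>0\}$, where $\psi$ is $C^1$, vanishes at the point, and has nonzero gradient.

**Lemma 1.** *The regular points form an open set of full measure. Outside a closed set $B$ of dimension at most $N-2$, every point is regular or a wall point. If $\sum_kA_k\partial_kE\ne0$ as a distribution on an open set, for constant matrices $A_k$, then that set contains a wall point with $\sum_k\partial_k\psi\,A_k(E^+-E^-)\neq0$.*

*Proof.* Refine the level sets of $E$ into cells. Points of open cells are regular. Let $B$ be the closure of the union of the cells of dimension at most $N-2$ and the sets $\overline C\setminus C$ for cells $C$ of dimension $N-1$. A point of an $(N-1)$-cell outside $B$ has a neighborhood that this cell splits into two connected parts, each inside an open cell. So it is a wall point.

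If the displayed expression vanishes at all wall points of the open set, then $\sum_kA_k\partial_kE=0$ there off $B$. The set $B$ has zero $(N-1)$-dimensional measure, so its compact subsets admit cutoff functions of arbitrarily small $W^{1,1}$ norm. Since $E$ is bounded, the equation extends across $B$. ∎

**Weighted datasets.** Consider $m$ types of samples, with jets $y=(y_1,\dots,y_m)$, $y_i=(\ell_i,g_i)$, and masses $p$. Define
$$W_i(p;y)=\sum_{I\in[m]^s}p_{I_1}\cdots p_{I_s}\sum_{k:\,I_k=i}w_k(y_{I_1},\dots,y_{I_s}).$$
This is a homogeneous polynomial of degree $s$ in $p$, with nonnegative coefficients. It is divisible by $p_i$, and $\sum_iW_i=(\sum_ip_i)^s$.

If a dataset has proportions tending to a probability vector $p$ as $n\to\infty$, its field converges to $\sum_iW_i\nabla L_i$, uniformly on compact sets. So it suffices to construct weighted datasets.

The influence of one more type, with jet $y_0$, is
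$$D(p;y_0,y)=\partial_{p_0}W\big((p_0,p);(y_0,y)\big)\big|_{p_0=0}\in\mathbb R^{1+m}.$$
Its coordinates sum to $s(\sum_ip_i)^{s-1}$. If $m\ge s-1$, its coefficient of $p_1\cdots p_{s-1}$ is $s!\,w(y_0,\dots,y_{s-1})$, padded with zeros.

We regard $W$ and $D$ as maps from jets to vectors of polynomials. They are tame and have finite range. A tuple $y$ is called regular if it is regular for $W$.

A *background* is a regular tuple $y$ together with a positive probability vector $p$ such that $\sum_iW_i(p;y)g_i=0$.

**Lemma 2.** *Let $y$ be regular, with gradients that positively span $\mathbb R^d$. Let $Y$ be a neighborhood of $y$ on which $W$ is constant. Then $(y,p^0)$ is a background for some $p^0$. For every probability vector $p$ near $p^0$, the gradients can be changed within $Y$ to give a background with masses $p$. If $b\in\mathbb R^m$ is not a multiple of $W(p)$, one can also arrange $\sum_ib_ig_i\neq0$.*

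*Proof.* For $\|x\|\le1$, let $p_i(x)$ be proportional to $\max(\langle g_i,x\rangle,0)+1-\|x\|$. The field $\sum_iW_i(p(x))g_i$ is continuous in $x$. On the unit sphere it is a convex combination of vectors with $\langle g_i,x\rangle>0$. By Brouwer's theorem it has a zero in the open ball, which gives $p^0$.

For $p$ near $p^0$, subtract the small vector $\sum_iW_i(p)g_i$ from every $g_i$. Finally, take $\zeta\perp W(p)$ with $\langle b,\zeta\rangle\neq0$. Adding $t\zeta_ie_1$ to each $g_i$, for a suitable small $t$, gives the last claim. ∎

**Switches.** Fix a background $(y,p)$. A pair $(a,J)\in\mathbb R^d\times\mathbb R^d$ is a *switch* if there are a jet $y_0$ and a $C^1$ function $\psi$ vanishing at $(y_0,y)$ with the following properties. Near that point, $D(p;\cdot)$ equals constants $D^\pm$ almost everywhere on $\{\pm\psi>0\}$, and
$$J=\sum_{i=0}^m(D_i^+-D_i^-)g_i.$$
In addition, one of the following holds at $(y_0,y)$:

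- **(G)** The vector $u=\nabla_{g_0}\psi$ satisfies $\langle a,u\rangle>0$.
- **(L)** The function $\psi$ depends only on the losses, and its gradient $\nu$ satisfies $\nu_0=1$ and $\sum_{i=0}^m\nu_ig_i=0$.

**Lemma 3.** *Let $(a_k,J_k)$ be finitely many switches for one background. Let $\chi_k:\mathbb R\to\mathbb R$ be continuous and nondecreasing, $H\succ0$, $K$ compact and $\varepsilon>0$. There are $r,c>0$ and arbitrarily large quadratic datasets with*
$$\Big\|cV(r\vartheta)-H\vartheta-\sum_k\chi_k(\langle a_k,\vartheta\rangle)J_k\Big\|\le\varepsilon\quad\text{for almost every }\vartheta\in K.$$

*Proof.* On the relevant interval, approximate each $\chi_k$ by a constant plus steps $h\mathbf 1\{\cdot>t\}$, with positive heights and distinct thresholds. Make the steps so low that the approximation error, plus the effect of switching one step of each staircase wrongly, is below $\varepsilon/2$.

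Let $\rho>0$ be small, set $\delta=\rho^2$, and then take $r$ sufficiently small in terms of $\rho$. For a vector $e$ fixed below, give mass $p_i$ to the loss defined by
$$L_i(r\vartheta)=\ell_i+r\Big[\langle g_i+\delta e,\vartheta\rangle+\tfrac\delta2\vartheta^\top H\vartheta\Big].$$
For each step $(h,t)$ belonging to a switch $(a,J)$, add a probe of mass $\delta h$.

In case (G), choose $M\succ0$ with $Mu=a$, which is possible because $\langle a,u\rangle>0$. The probe is
$$L(r\vartheta)=\ell_0+r\Big[\langle g_0,\vartheta\rangle+\rho\Big(\tfrac12\vartheta^\top M\vartheta-\frac{t\langle u,\vartheta\rangle}{\|u\|^2}\Big)\Big].$$
At the jets of this probe and the background, $\psi=\rho(\langle a,\vartheta\rangle-t)+o(\rho)$.

In case (L), the probe is
$$L(r\vartheta)=\ell_0+r\big[\langle g_0,\vartheta\rangle+\rho(\langle a,\vartheta\rangle-t)+\delta\|\vartheta\|^2\big].$$
Now $\psi=r\big[\rho(\langle a,\vartheta\rangle-t)+O(\delta)\big]+o(r)$.

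In both cases $\psi$ has the sign of $\langle a,\vartheta\rangle-t$, except when $|\langle a,\vartheta\rangle-t|$ is below a bound that tends to zero with $\rho$. So at most one step of each staircase is switched wrongly at any $\vartheta$.

The identities $D=D^\pm$, and the condition $\psi\ne0$, may fail on a null set of jets. For fixed $\vartheta$, the jets are an invertible affine function of the constant and linear coefficients of the losses. By Fubini's theorem, an arbitrarily small perturbation of these coefficients makes almost every $\vartheta$ avoid that set.

All gradients are bounded on $rK$, uniformly in $\rho$ and $r$. Batches with two or more probes have total mass $O(\delta^2)$. Batches with no probe contribute $\delta(e+H\vartheta)$, by the definition of a background. Hence
$$\Big(1+\delta\sum h\Big)^sV(r\vartheta)=\delta\Big[e+H\vartheta+\sum_{\text{probes}}h\Big(\sum_{i=0}^mD_i^-g_i+J\,\mathbf 1\{\psi>0\}\Big)+O(\rho)\Big].$$
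Choose $e$, independently of $\rho$ and $r$, so that the constant term equals that of the staircases. Then take $\rho$ small. ∎

The next lemma is the only place where the absence of a potential is used.

**Lemma 4.** *Let $d\ge2$. If the rule is not a potential rule, there are a background and nonzero vectors $J,u$ such that $(a,J)$ is a switch whenever $\langle a,u\rangle>0$.*

*Proof.* By the degree of a polynomial vector we mean its degree as a function on the probability simplex. Let $\kappa\le s$ be the largest degree of $W(\cdot;y)$ over all regular tuples of all lengths.

Fix a nonempty open set $Y_1$ of tuples whose gradients positively span $\mathbb R^d$ and which contain a regular subtuple of degree $\kappa$. Deleting a type is the same as setting its mass to zero. Hence every regular tuple that contains a member of $Y_1$ has degree exactly $\kappa$.

*Case 1: for some $m_0$, the distributional derivative of $D$ in $g_0$ is nonzero.*

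This remains true after appending types from $Y_1$, since their masses can be set to zero. Lemma 1 gives a wall point $(y_0,y)\in Z^{1+m_0}\times Y_1$ with
$$\Gamma:=D^+-D^-\not\equiv0,\qquad\nabla_{g_0}\psi\neq0.$$
The wall projects onto an open set of tuples $y$. We may therefore take $y$ regular, with a neighborhood $Y$ on which $W$ is constant and over each point of which there is such a wall point.

Apply Lemma 2 with a vector $p$ for which $\Gamma(p)\ne0$. There are two possibilities.

- If $\Gamma_0(p)=0$, then $b=(\Gamma_i(p))_{i\ge1}$ is nonzero and sums to zero. So it is not a multiple of $W(p)$, and Lemma 2 gives $J=\sum_ib_ig_i\ne0$.
- If $\Gamma_0(p)\neq0$, move $g_0$ along the wall with the other variables fixed. It has $d-1\ge1$ degrees of freedom, and $J=\sum_{i\ge0}\Gamma_i(p)g_i$ vanishes for at most one $g_0$.

In either event we obtain $J\neq0$, and (G) applies with $u=\nabla_{g_0}\psi$.

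*Case 2: for every $m$, the map $D$ is almost everywhere independent of $g_0$.*

The formula for the coefficient of $p_1\cdots p_{s-1}$, together with permutation symmetry, shows that $w(z)=\bar w(\ell)$ almost everywhere. Fixing generic gradients gives a tame version of $\bar w$. A bounded curl-free field is the gradient of a Lipschitz function, so $\bar w$ has nonzero curl.

By Lemma 1, $\bar w$ has a piece of wall $\psi(\ell_0,\dots,\ell_{s-1})=0$ on which its jump $j$ is not parallel to $\nu=\nabla\psi$. After relabeling and shrinking this piece, $\nu_0\ne0$ on it.

View this wall as a hypersurface in $Z^s\times Y_1$. None of its points is regular for $D$. Its points outside the set $B$ for $D$ are therefore wall points of $D$, with locally the same wall. Choose one, $(y_0,y)$, with $y$ regular, and normalize $\psi$ so that $\nu_0=1$. Near it, $D=D^\pm$ on the two sides. Since $D$ does not depend on $g_0$, this continues to hold almost everywhere as $g_0$ ranges over all of $\mathbb R^d$.

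Pad $\nu$ with zeros, and put
$$\Gamma=D^+-D^-,\qquad b_i(p)=\Gamma_i(p)-\Gamma_0(p)\nu_i\quad(i\ge1).$$
The coefficient of $p_1\cdots p_{s-1}$ in $\Gamma$ is $s!\,j$, which is not parallel to $\nu$. Thus $b\not\equiv0$, and by homogeneity $b$ does not vanish identically on the simplex.

We claim that $b$ has degree less than $\kappa$. Choose generic jets $z^\pm$ on the two sides of the wall and a generic $y'$ near $y$. Then $(z^+,z^-,y')$ is regular, so its polynomial $W$ has degree at most $\kappa$. Apply $\partial_{p_+}-\partial_{p_-}$, which is tangent to the simplex, and set $p_\pm=0$. The result is $(D_0^+,-D_0^-,\Gamma_1,\dots,\Gamma_m)$, and it has degree at most $\kappa-1$. The claim follows.

Suppose that $b(p)$ were a multiple of $W(p)$ throughout the simplex. Summing coordinates would give $b=(\sum_ib_i)W$, which has degree at least $\kappa$. This is a contradiction. So $b(p)$ is a multiple of $W(p)$ only on a proper algebraic subset of the simplex.

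Apply Lemma 2 with $p$ outside this subset. It gives a background with unchanged losses and $\sum_ib_ig_i\neq0$. Set $g_0=-\sum_{i\ge1}\nu_ig_i$. Then (L) holds and $J=\sum_ib_ig_i\neq0$. Every $a$ gives a switch, so any $u\ne0$ will do. ∎

*Proof of Theorem 1.* Take $J$ and $u$ from Lemma 4. Work in an orthonormal basis in which all $J_i\ne0$. If $u$ is not a positive multiple of $J$, we can and do also require $u_1/J_1<0$.

For distinct $\lambda_1,\dots,\lambda_d>0$, let
$$H=\operatorname{diag}(\lambda_i),\qquad\pi(X)=\prod_i(X+\lambda_i),\qquad\pi_i(X)=\frac{\pi(X)}{X+\lambda_i}.$$
Identify $\xi\in\mathbb R^d$ with the linear functional on polynomials of degree below $d$ given by $\xi[X^k]=\xi_{k+1}$. Define $(P\xi)_i=-J_i\,\xi[\pi_i]$. The $\pi_i$ form a basis, so $P$ is invertible. The identity $X\pi_i=\pi-\lambda_i\pi_i$ gives
$$-Pf(\xi)=HP\xi+A(\xi)J,\qquad A(\xi)=F(\xi_1,\dots,\xi_{d-1})-\beta\xi_d+\xi[\pi-X^d].\tag{3}$$

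Let $v=P^{-1}u$. By Lemma 3 with $\vartheta=P\xi$, it suffices to approximate $A$ on $K$ by a sum of nondecreasing functions of linear forms $\langle b,\xi\rangle$ with $\langle b,v\rangle>0$. By continuity we may also allow $\langle b,v\rangle=0$. The theorem then holds with the matrix $rP$.

Every polynomial is a linear combination of powers of linear forms. So we may assume that $F=\sum_k\varphi_k(\langle b_k,\xi\rangle)$, where the $\varphi_k$ are polynomials and each $b_k$ has last coordinate zero. Let $C$ bound all $|\varphi_k'|$ on the relevant intervals, and choose signs so that $\langle b_k,v\rangle\ge0$. Each function $\varphi_k(t)+Ct$ is then admissible. What remains of $A$ is a linear form $A_0$, and we need only that
$$A_0(v)=v[\pi-X^d]-\beta v_d-C\sum_k|\langle b_k,v\rangle|>0.$$

If $u$ is a positive multiple of $J$, rescale so that $u=J$. Then $v=-e_d$ and $A_0(v)=\beta-\sum_i\lambda_i$. This is positive for small $\lambda_i$.

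Otherwise, use $v[\pi_i]=-u_i/J_i$ and Lagrange interpolation to obtain
$$v[\pi-X^d]=-\sum_i\frac{u_i}{J_i}\,\frac{\lambda_i^d}{\prod_{k\ne i}(\lambda_i-\lambda_k)},\qquad v_{k+1}=-\sum_i\frac{u_i}{J_i}\,\frac{(-\lambda_i)^k}{\pi_i(-\lambda_i)}.$$
With $\lambda_i=\mu^{i-1}$ and $\mu\to0$, the first expression tends to $-u_1/J_1>0$. Fix $\mu$ so that it is positive, and multiply every $\lambda_i$ by $T\to\infty$. The first expression grows linearly in $T$. Each $v_{k+1}$ scales as $T^{k-d+1}$ and stays bounded. Hence $A_0(v)>0$ for large $T$. ∎

### A.2 Proof of Corollary 1

We use a standard confinement argument.

**Lemma 5.** *Suppose that the losses are polynomials of degree at most two. Let $a>0$, and let $\Lambda$ be $C^2$ on an open set in which $\{\Lambda\le3a\}$ is compact. Assume that $\langle\nabla\Lambda,V\rangle\ge0$ almost everywhere on $\{a\le\Lambda\le3a\}$. For each $\alpha>0$ there is $\tau>0$ with the following property. If $\sum\eta_t^2\le\tau$, then for almost every $\theta^0\in\{\Lambda<a\}$ the iterates avoid any prescribed null set, and they remain in $\{\Lambda\le2a\}$ with probability at least $1-\alpha$.*

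*Proof.* Each step applies one of finitely many affine maps, and these are invertible when $\tau$ is small. There are countably many finite compositions. So almost every initial point avoids the given null set, and the null set where the assumed inequality fails.

Stop the process when it leaves $\{\Lambda\le2a\}$. Taylor's formula gives
$$\Lambda(\theta^{t+1})\le\Lambda(\theta^t)-\eta_t\langle\nabla\Lambda,V\rangle(\theta^t)+M_{t+1}-M_t+C\eta_t^2,$$
where $M$ is a martingale with $\mathbb EM_t^2\le C\tau$. By Doob's inequality, $\sup_t|M_t|\le a/4$ with probability at least $1-\alpha$ when $\tau$ is small. On this event, summing from the last visit to $\{\Lambda<a\}$ bounds $\Lambda$ by $a+a/2+O(\sqrt\tau)<2a$. So the process never stops. ∎

Put $\zeta=x''+x+(x^2+x'^2-1)x'$. The equation $(\frac{d}{dt}+1)^{d-3}\zeta=0$ has the form $x^{(d-1)}=F_0(x,\dots,x^{(d-2)})$ and has the solution $x=\cos t$. This periodic orbit is exponentially stable. Indeed, $\zeta$ and its derivatives decay exponentially, and when $\zeta=0$ we have $(x^2+x'^2)'=-2x'^2(x^2+x'^2-1)$.

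By the converse Lyapunov theorem (Wilson, 1969), there is a smooth $\Lambda_0\ge0$ near the orbit that vanishes exactly on it and has derivative $\dot\Lambda_0<0$ off it.

In (2), take $F=\beta F_0$. Set $e=\xi_d-F_0$ and $\Lambda=\Lambda_0+e^2$. For small $a$, the set $K=\{\Lambda\le3a\}$ is compact. It contains no zero of $f$, since a zero would give an equilibrium of the lower-order equation near the orbit. On $K$,
$$\langle\nabla\Lambda,f\rangle\le\dot\Lambda_0+C|e|-2\beta e^2,$$
with $C$ independent of $\beta$. On $\{a\le\Lambda\le3a\}$, the first term dominates where $|e|$ is small, and the last term dominates elsewhere once $\beta$ is large. So the expression is negative there.

Apply Theorem 1 with small $\varepsilon$, and then Lemma 5 to $\Lambda\circ P^{-1}$. With probability at least $1-\alpha$, the iterates stay in $PK$ and avoid the null set of Theorem 1. Hence $\|V(\theta^t)\|$ is bounded below.

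On this event the accumulated noise converges almost surely, because the stopped noise martingale is bounded in $L^2$. If $\theta^t$ converged to a point $P\xi$, then $\sum\eta_tV(\theta^t)$ would converge. But $\langle-cP^{-1}V(\theta^t),f(\xi)\rangle\ge\|f(\xi)\|^2/2$ for large $t$. This contradicts $\sum\eta_t=\infty$. ∎

### A.3 Proof of Theorem 2

**Part 1.** Approximate $-f(\vartheta)-\vartheta$ by a polynomial field. On a bounded interval, a polynomial is a difference of two nondecreasing functions. So the approximation can be written as $\sum_k\chi_k(\langle a_k,\vartheta\rangle)J_k$, with $\chi_k$ nondecreasing and $a_k,J_k\ne0$. After a small perturbation, no $a_k$ is a negative multiple of $J_k$. Choose unit vectors $u_k$ with $\langle u_k,a_k\rangle>0$ and $\langle u_k,J_k\rangle>0$.

For each $k$, introduce a type with gradient
$$g_k=R_k\Big(u_k-\frac{2\langle u_k,J_k\rangle}{\|J_k\|^2}J_k\Big),\qquad\text{so that }\|g_k\|=R_k.$$
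Add $2d$ types with gradients along the directions $\pm e_i$. Make all norms positive and distinct, with the longest and the shortest among the added types. This tuple is regular, and the first part of Lemma 2 makes it a background.

Take $g_0=R_ku_k$ and $\psi=\|g_0\|-\|g_k\|$. When $\psi$ becomes positive, a batch with one probe changes its selection only by replacing a copy of type $k$ with the probe. This does happen for the batch consisting of these two samples, $q-1$ copies of the longest type, and $s-q-1$ copies of the shortest.

The jump is therefore a positive multiple of $g_0-g_k$, and hence of $J_k$. After absorbing this multiple into $\chi_k$, we have a switch of type (G) with $u=u_k$. Apply Lemma 3 with $H=I$. The rule ignores loss values, so replacing each $L(\theta)$ by $L(r\theta)/r$ removes the scale $r$.

**Part 2.** Run the last step of the proof of Theorem 1 with $u=J$, for any $J\neq0$. It reduces (3) to terms $\chi(\langle a,\vartheta\rangle)J$ with $\langle a,J\rangle>0$, together with $H\vartheta=\sum_i\lambda_i\langle e_i,\vartheta\rangle e_i$. Thus the whole field is a sum of terms with $\langle a_k,J_k\rangle>0$. Normalize $\|a_k\|=1$, and use the switches of part 1 with $u_k=a_k$.

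In the construction of Lemma 3, take $M=a_ka_k^\top$. Replace the background curvature $\delta H$ by $\delta^2\hat g_i\hat g_i^\top$, where $\hat g_i$ is the unit vector along $g_i+\delta e$. This removes the separate term $H\vartheta$ and leaves all error estimates unchanged. Each wall is now a hyperplane in $\vartheta$, and the formulas hold everywhere off the walls, so no generic perturbation is needed.

Every loss is a strictly convex quadratic function of one linear form. It is therefore a least-squares loss plus a constant, and the rule ignores the constant. The proof of Corollary 1 applies without change. ∎

### A.4 Proof of Theorem 3

**Part 1.** The mean of the $q$ largest losses in a batch is a maximum of strongly convex functions. The update of ordered SGD is one of its subgradients, however ties are broken. So the update is an unbiased subgradient of the strongly convex function $L_\Phi$. If $\theta^*$ is the minimizer, then for some $\mu,C>0$,
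$$\mathbb E\big[\|\theta^{t+1}-\theta^*\|^2\mid\theta^t\big]\le(1+C\eta_t^2)\|\theta^t-\theta^*\|^2-2\mu\eta_t\|\theta^t-\theta^*\|^2+C\eta_t^2.$$
By the theorem of Robbins and Siegmund (1971), almost surely $\|\theta^t-\theta^*\|^2$ converges and $\sum\eta_t\|\theta^t-\theta^*\|^2<\infty$. The limit must be zero.

**Part 2.** By Corollary 1 the rule has a potential $\Phi$. The function $\Phi$ is symmetric, since $w$ commutes with permutations. It is affine on each of finitely many open cells with dense union. For $\ell\in\mathbb R^n$, let $\Phi_n(\ell)=\mathbb E\,\Phi(\ell_{i_1},\dots,\ell_{i_s})$. This function is continuous, symmetric and piecewise affine, and its slopes are probability vectors.

Suppose that $\Phi_n$ is not convex for some $n\ge n_0$. Then convexity fails on a segment that crosses the hyperplanes separating the pieces one at a time. At one crossing point $a$, there are distinct probability vectors $w^\pm$ with
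$$\Phi_n(a+x)=\Phi_n(a)+\min\{\langle w^+,x\rangle,\langle w^-,x\rangle\}\quad\text{for small }x.$$
Choose $b$ with $\langle w^\pm,b\rangle=\pm1$. For small $\varepsilon$, put $L_i(\theta)=a_i+\varepsilon b_i\theta_1+\frac12\|\theta\|^2$. Near the origin,
$$L_\Phi(\theta)=\Phi_n(a)+\tfrac12\|\theta\|^2-\varepsilon|\theta_1|,$$
which has two strict local minimizers.

Perturb the constant and linear coefficients generically, as in Lemma 3. Then there are distinct points $\theta^\pm$ with $V(\theta)=\theta-\theta^\pm$ almost everywhere near $\theta^\pm$. Lemma 5, with $\Lambda=\|\theta-\theta^\pm\|^2$, gives two runs that stay in disjoint closed balls with positive probability. This contradicts reliability.

Hence $\Phi_n$ is convex, and so it is the maximum of its affine pieces. The set of pieces is closed under permutations. By the rearrangement inequality, the maximum over the permutations of one piece is a shifted ordered loss.

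**Part 3.** Taking $n=s$ in part 2 shows that $\Phi$ is convex. All its slopes have the form $\mathbf 1_Q/q$ with $|Q|=q$. Writing $\Phi^*$ for its convex conjugate, we get
$$\Phi(\ell)=\max_{|Q|=q}\Big\{\frac1q\sum_{i\in Q}\ell_i-\Phi^*(\mathbf 1_Q/q)\Big\}.$$
By symmetry, $\Phi^*(\mathbf 1_Q/q)$ does not depend on $Q$. So $\Phi$ is the mean of the $q$ largest losses plus a constant, and $w=\nabla\Phi$ selects those losses almost everywhere. ∎
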